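# Stepsizes alone can find the flattest minimum: global convergence and exact recovery with critical stochastic Polyak steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a stepsize rule can take stochastic gradient descent from an arbitrary full-rank initialization of a nonlinear network to its globally flattest interpolant, which computes the teacher exactly. The rule applies four times the Polyak stepsize to one random sample, with a vanishing cap and a vanishing overshoot. It uses no injected noise, weight decay or small initialization. For general analytic models, we show that localized trajectories converge and descend the average logarithm of the per-sample sharpness along the set of minimizers. With Kaczmarz sampling they descend the Hessian trace instead. No eigengap is needed, the starting point need not be near a minimizer, and the tangent kernel may become singular in the limit. For two-layer networks with quadratic activations we remove every assumption on the trajectory. With order $dr$ random samples in dimension $d$, the iterates converge almost surely, at a polynomial rate, to a teacher of rank $r$. Gradient flow from large initialization needs order $d^2$ samples for the same task.

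## 1. Introduction

An overparameterized model can fit its training data in many ways, and the optimizer decides which fit is returned. Let $f_1(\theta),\dots,f_N(\theta)$ be the residuals on $N$ samples, and write

$$\ell_i=\tfrac12f_i^2,\qquad \mathcal L=\frac1N\sum_i\ell_i,\qquad \mathcal M=\{\theta:\mathcal L(\theta)=0\}.$$

Large stepsizes and small batches are widely believed to select flat points of $\mathcal M$, and thereby to improve predictions on new data.

Caporali, Altschuler and Hanin [CAH26] recently gave a clean mechanism by which a stepsize produces flatness. Four times the Polyak stepsize makes gradient descent bounce across $\mathcal M$ at nearly constant distance, and the bounces push it down the top Hessian eigenvalue. Their theorems concern full-batch steps, started near $\mathcal M$ and assumed to stay in a region where the loss is Morse–Bott with a simple top eigenvalue. Three questions remain. What does the critical step do with stochastic gradients? Can it find a *globally* flattest minimum? Does the selected model generalize?

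This paper answers these questions for single-sample steps. On one sample, the critical step is

$$\theta-\frac{4\ell_i}{\|\nabla\ell_i\|^2}\nabla\ell_i=\theta-\frac{2f_i}{\|\nabla f_i\|^2}\nabla f_i .$$

We control the size of the bounces by a cap $b_k=bk^{-1/2}$ and an overshoot $\varepsilon_k=bk^{-3/4}$, where $b>0$ is fixed. At step $k\ge1$, draw $i=i_k$ with probability proportional to a weight $w_i(\theta_k)$, and set

$$\theta_{k+1}=\theta_k-t_k\nabla f_i,\qquad t_k=\operatorname{sgn}(f_i)\min\left\{\frac{2|f_i|+\varepsilon_k}{\|\nabla f_i\|^2},\ \frac{b_k}{w_i}\right\}. \tag{1}$$

All functions are evaluated at $\theta_k$, with $\operatorname{sgn}(0)=1$ and $1/0=\infty$. We call (1) the *critical stochastic Polyak (CSP)* rule. When $f_i\neq0$, it is SGD on $\ell_i$ with the positive stepsize $t_k/f_i$. We use two choices of weights:

- *uniform sampling*: $w_i=1+\|\theta\|^2$, so that only the stepsize differs from ordinary SGD;
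- *Kaczmarz sampling*: $w_i=\max\{\|\nabla f_i\|^2,\nu\}$, with a floor $\nu>0$.

**Theorem 1.1 (Informal).**

*(a) For any analytic model, a bounded CSP trajectory whose tangent kernel does not degenerate too quickly converges to a point of $\mathcal M$. Its projection onto $\mathcal M$ follows gradient descent on*

$$\frac1N\sum_i\log\lambda_1(\nabla^2\ell_i)\quad\text{(uniform)},\qquad \log\operatorname{tr}\nabla^2\mathcal L\quad\text{(Kaczmarz)}.$$

*(b) Train a two-layer quadratic network on $N\gtrsim dr$ random inputs labeled by a rank-$r$ teacher. From every full-rank initialization, CSP converges almost surely to a globally flattest interpolant, and the test error tends to zero polynomially in $k$. Uniform sampling achieves this for all teachers with positive output weights. Kaczmarz sampling achieves it for all teachers.*

The formal statements are Theorems 3.1–3.3. We comment on several aspects.

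- *Isotropy in place of alignment.* Full-batch critical steps align with the top eigenvector. Single-sample critical steps are random reflections, which spread the oscillation evenly over all normal directions. This changes the notion of sharpness and removes the need for an eigengap.

- *Global guarantees.* Part (b) makes no assumption on the trajectory or on the scale of the initialization. It describes one infinite run with fixed parameters. With uniform sampling, $b$ is a universal constant.

- *Singular limits.* At the limit in part (b), the Jacobian of the residuals has rank at most $dr<N$. A theory that requires an invertible tangent kernel at the limit therefore cannot give this recovery result. We follow the dynamics into the singular point.

- *Role of the cap and the overshoot.* They replace the exponential damping of [CAH26]. The cap brings distant iterates to $\mathcal M$. The deterministic overshoot stops the oscillations from dying out.

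- *Scope.* We treat batch size one. The rate in part (b) has an exponent and constants that depend on the problem, so we do not claim a running time polynomial in $d$.

### 1.1. Example: quadratic student–teacher networks

The student has $d$ positive and $d$ negative neurons:

$$F(x;\theta)=\tfrac12\big(\|U^Tx\|^2-\|V^Tx\|^2\big)=\tfrac12x^TA(\theta)x,\qquad A(\theta)=UU^T-VV^T, \tag{2}$$

where $\theta=(U,V)$ and $U,V\in\mathbb R^{d\times d}$. The teacher is $\frac12x^TA_\star x$, with $A_\star$ symmetric of rank $r$.

The student represents every quadratic form, so the choice of interpolant matters. Start gradient flow at $U=V=\beta I$. As $\beta\to\infty$, training becomes lazy [COB19] and returns the interpolant of least Frobenius norm. This matrix lies in the span of the $x_ix_i^T$. For rotation-invariant inputs, the traceless parts of these $N$ matrices capture on average an $O(N/d^2)$ fraction of the squared norm of the traceless part of $A_\star$. Gradient flow thus needs order $d^2$ samples. From the same initialization, for any $\beta>0$, CSP recovers $A_\star$ from order $dr$ samples, which is the order of the number of teacher parameters.

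**Outline.** Section 2 discusses prior work, Section 3 states the results, and Section 4 explains the proofs. Appendix A treats general models and Appendix B treats quadratic networks.

## 2. Prior Work

*Flatness and generalization.* Ding, Drusvyatskiy, Fazel and Harchaoui [DDFH22] prove that minimizers of the Hessian trace recover the ground truth in several low-rank problems, including quadratic networks. Lemma B.3 below is a version of their theorem. Our contribution is to show that a stepsize rule reaches such a minimizer. Wu and Su [WS23] bound the test error of minima that are dynamically stable for SGD. Experiments indicate that large stepsizes promote sparse features [AVPF23], and that their benefit for generalization fades at large batch sizes [KCL22].

*Noise and explicit regularization.* Label noise drives SGD down the Hessian trace [BGVV20, DML21, LWA22]. Sharpness-aware minimization descends the top eigenvalue with full batches and the trace with single samples [WML23], a dichotomy parallel to the one found here. The closest global result is [LN26], where label-noise SGD achieves low-rank recovery in linear networks from any full-rank initialization. These methods perturb the labels or the point at which the gradient is evaluated, and CSP does neither. Small initialization is another route to low-rank recovery [LMZ18].

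*Stepsizes and regularization.* The critical factor $4$, and the balance between an oscillation of size $k^{-1/2}$ and a drift of size $1/k$, come from [CAH26]. Other local analyses cover normalized gradient descent [ALP22] and large constant steps [MV26]. Large steps are known to balance matrix factorizations [WCZT22] and to change the implicit bias of diagonal linear networks [EPGF23]. We know of no published result in which a stepsize rule yields exact teacher recovery in a nonlinear network from every full-rank initialization, in a regime where most interpolants generalize poorly.

*Stochastic Polyak and Kaczmarz methods.* Rule (1) has the form of the capped stochastic Polyak step of [LVLL21], applied to $|f_i|$ with a slightly negative target value. For linear equations, random reflections were studied by Steinerberger [Ste20] and Shao [Sha24]. Sampling by squared gradient norms is due to Strohmer and Vershynin [SV09]. In the linear case there is no drift along the solution set.

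*Techniques.* We borrow the Moreau envelope as a Lyapunov function from [DD19], and the use of layer imbalance to bound the tangent kernel from [MTVM21]. The optimality certificate is the usual one for factorized semidefinite programs [BM03]. The argument that full-rank trajectories cannot stop at a suboptimal point is analogous to that of [CB18].

## 3. Main results

Let $f=(f_1,\dots,f_N)$ be real analytic. Write $a_i=\nabla f_i$, let $J$ be the Jacobian of $f$, and let $K=JJ^T$ be the tangent kernel. Define

$$\gamma(\theta)=\min\Big\{\lambda_{\min}(K),\ \min_{\emptyset\ne I\subsetneq[N]}\ \max_{i\in I,\,j\notin I}|K_{ij}|\Big\}.$$

Thus $\gamma>0$ means that $K$ is invertible and cannot be permuted into block-diagonal form. Put $W=\sum_iw_i$ and $\pi_i=w_i/W$. The sharpness functional is

$$\mathcal R=\frac1N\sum_i\log\|a_i\|^2\quad\text{(uniform)},\qquad \mathcal R=\log\Big(\frac1N\sum_i\|a_i\|^2\Big)\quad\text{(Kaczmarz)}.$$

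On $\mathcal M$ we have $\nabla^2\ell_i=a_ia_i^T$, so these are the quantities in Theorem 1.1. Wherever all $\|a_i\|^2>\nu$, both satisfy

$$\nabla\mathcal R=\sum_i\pi_i\nabla\log\|a_i\|^2. \tag{3}$$

Consider the following conditions on a trajectory. For uniform sampling, $\nu>0$ may be chosen freely.

- **(E1)** $\sup_k\|\theta_k\|<\infty$.
- **(E2)** $\gamma(\theta_k)\ge k^{-\alpha}$ for all large $k$.
- **(E3)** $\liminf_k\min_i\|a_i(\theta_k)\|^2>\nu$.

For uniform sampling, all three hold if the trajectory stays in a compact set on which $\gamma>0$. Condition (E2) also allows $\gamma(\theta_k)\to0$.

**Theorem 3.1 (General models).** *There is a universal $\alpha>0$ with the following property. Run CSP with either sampling rule, any $b>0$ and any $\theta_1$. Almost surely on the event (E1)–(E3):*

1. *For large $k$, the iterate $\theta_k$ has a unique nearest point $p_k\in\mathcal M$, the set $\mathcal M$ is a manifold near $p_k$, and $\|\theta_k-p_k\|=O(k^{-0.49})$.*

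2. *Set $\bar p_m=p_{m^2}$ and $h_m=\frac1N\sum_{m^2\le k<(m+1)^2}\|\theta_k-p_k\|^2$. For some $c>0$ and all large $m$,*
$$\bar p_{m+1}=\bar p_m-h_m\nabla^{\mathcal M}\mathcal R(\bar p_m)+O(m^{-7/5}),\qquad \frac cm\le h_m\le m^{-9/10}, \tag{4}$$
*where $\nabla^{\mathcal M}$ is the Riemannian gradient.*

3. *The iterates converge to some $\theta_\infty\in\mathcal M$, and $\liminf_m\|\nabla^{\mathcal M}\mathcal R(\bar p_m)\|=0$. In particular, if $K(\theta_\infty)$ is invertible, then $\nabla^{\mathcal M}\mathcal R(\theta_\infty)=0$.*

For the network (2), with $f_i=F(x_i;\theta)-y_i$, we prove (E1)–(E3) and identify the limit.

**Theorem 3.2 (Global flatness and exact recovery).** *There are universal $c_0,C_0>0$ with the following property. Let $A_\star$ be symmetric of rank $r\geq1$, and let $C_0dr\le N\le d(d+1)/2$. Draw $x_1,\dots,x_N$ independently and uniformly from the unit sphere, and set $y_i=\frac12x_i^TA_\star x_i$. Consider either*

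- *uniform sampling with $b\le c_0$, where $A_\star\succeq0$; or*
- *Kaczmarz sampling with $\nu=\min_i|y_i|$ and $b\le c_0\nu$, where $A_\star$ is arbitrary.*

*With probability at least $1-C_0e^{-c_0N}$ over the inputs, there is $a>0$ such that, for every pair of invertible matrices $U_1,V_1$, almost surely $\theta_k$ converges to a global minimizer of $\mathcal R$ on $\mathcal M$, and*

$$\|A(\theta_k)-A_\star\|=O(k^{-a}).$$

The upper bound on $N$ is the number of coefficients of a quadratic form. Beyond it, all interpolants compute the same function.

Global minimization of the trace does not need a teacher. Call unit vectors $x_1,\dots,x_N$, with $N\ge2d-1$, *generic* if any $d$ of them are linearly independent, no two are orthogonal, and the matrices $x_ix_i^T$ are linearly independent.

**Theorem 3.3 (Arbitrary labels).** *Fix generic inputs. For Lebesgue-almost every $y\in\mathbb R^N$, run CSP on (2) with Kaczmarz sampling, $\nu=\min_i|y_i|$ and $b\le c_0\nu$. From every invertible $U_1,V_1$, the iterates converge almost surely to a global minimizer of $\operatorname{tr}\nabla^2\mathcal L$ on $\mathcal M$.*

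Both theorems extend to wider students whose initial matrices have full row rank. Indeed, write $U_1=U'O$ with $U'$ square and $OO^T=I$, and likewise for $V_1$. The updates act by left multiplication, so they evolve only the square factors.

## 4. Proof outline

Write $\theta=p+n$, with $p\in\mathcal M$ and $n$ normal to $\mathcal M$. Let $e_i=a_i(p)/\|a_i(p)\|$, and let $\Pi$ project onto the normal space. Ignoring the cap and the overshoot, one step gives, to leading order,

$$n^+=(I-2e_ie_i^T)n,\qquad p^+=p-\frac{2}{\|a_i\|}(I-\Pi)\nabla^2f_i\,nn^Te_i .$$

The drift of $p$ depends on $n$ only through $nn^T$. The time average of $nn^T$ is nearly invariant under all $N$ reflections. When $\gamma>0$, the only invariant quadratic forms on the normal space are multiples of $\Pi$. We may therefore replace $nn^T$ by $\|n\|^2\Pi/N$. Since $2\nabla^2f_i\,e_i/\|a_i\|=\nabla\log\|a_i\|^2$, the mean drift is $-\frac1N\|n\|^2\nabla^{\mathcal M}\mathcal R$.

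The overshoot adds a little to $\|n\|^2$ at each step. Over a long window, the cap can remove little more than what was added. Hence the steps are close to reflections on average, while $\|n\|$ stays near $k^{-1/2}$. Every error is smaller than the drift by a fixed power of $k$. This slack allows the kernel to degenerate like $k^{-\alpha}$.

For quadratic networks, the global input is the exact identity

$$\det(U_{k+1}^TV_{k+1})=(1-t_k^2)\det(U_k^TV_k).$$

The cap gives $t_k^2\le c_0^2/k$, so the network can lose rank only at a slow polynomial rate. This proves (E2). It also shows that every direction retains more weight than the errors in (4) can cancel. At a suboptimal limit with invertible kernel, one of these directions would grow without bound.

It remains to understand limits with singular kernel. A transversality argument shows that, for random inputs, every such interpolant computes the teacher. Applied to the directions of approach, the same argument gives a Polyak–Łojasiewicz inequality at the singular limit, and hence the rate.

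## References

[ALP22] S. Arora, Z. Li, A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. ICML, 2022.

[AVPF23] M. Andriushchenko, A. Varre, L. Pillaud-Vivien, N. Flammarion. SGD with large step sizes learns sparse features. ICML, 2023.

[BDL07] J. Bolte, A. Daniilidis, A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. SIAM J. Optim. 17, 2007.

[BGVV20] G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.

[BM03] S. Burer, R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. Math. Program. 95, 2003.

[CAH26] F. Caporali, J. M. Altschuler, B. Hanin. A new algorithmic approach for finding flat minima: critically damped Polyak stepsizes. arXiv:2611.26475.

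[CB18] L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.

[CCG15] Y. Chen, Y. Chi, A. Goldsmith. Exact and stable covariance estimation from quadratic sampling via convex programming. IEEE Trans. Inf. Theory 61, 2015.

[COB19] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[DD19] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim. 29, 2019.

[DDFH22] L. Ding, D. Drusvyatskiy, M. Fazel, Z. Harchaoui. Flat minima generalize for low-rank matrix recovery. arXiv:2203.03756.

[DML21] A. Damian, T. Ma, J. D. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.

[EPGF23] M. Even, S. Pesme, S. Gunasekar, N. Flammarion. (S)GD over diagonal linear networks: implicit bias, large stepsizes and edge of stability. NeurIPS, 2023.

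[KCL22] S. Kaur, J. Cohen, Z. Lipton. On the maximum Hessian eigenvalue and generalization. arXiv:2206.10654.

[LMZ18] Y. Li, T. Ma, H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. COLT, 2018.

[LN26] Label noise improves implicit regularization in linear networks for matrix sensing. arXiv:2612.13581.

[LVLL21] N. Loizou, S. Vaswani, I. Laradji, S. Lacoste-Julien. Stochastic Polyak step-size for SGD. AISTATS, 2021.

[LWA22] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.

[MTVM21] H. Min, S. Tarmoun, R. Vidal, E. Mallada. On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. ICML, 2021.

[MV26] L. E. MacDonald, R. Vidal. Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380.

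[RS71] H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

[Sha24] C. Shao. Reflective block Kaczmarz algorithms for least squares. arXiv:2407.19226.

[Ste20] S. Steinerberger. Surrounding the solution of a linear system of equations from all sides. arXiv:2009.01757.

[SV09] T. Strohmer, R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. J. Fourier Anal. Appl. 15, 2009.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[WCZT22] Y. Wang, M. Chen, T. Zhao, M. Tao. Large learning rate tames homogeneity: convergence and balancing effect. ICLR, 2022.

[WML23] K. Wen, T. Ma, Z. Li. How does sharpness-aware minimization minimize sharpness? ICLR, 2023.

[WS23] L. Wu, W. Su. The implicit regularization of dynamical stability in stochastic gradient descent. ICML, 2023.

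## Appendix A. CSP dynamics for general models

### A.1. Conventions

Matrix norms are Frobenius norms, except for the nuclear norm $\|\cdot\|_*$. We write $\mathbb E_k$ for expectation given $i_1,\dots,i_{k-1}$, and $W_k=W(\theta_k)$.

We assume that the second and third derivatives of $f$ are globally bounded. Quadratic networks satisfy this. It is no restriction in Theorem 3.1: on the event $\sup_k\|\theta_k\|<R$, multiply $f$ by a smooth cutoff equal to $1$ on the ball of radius $R+1$, and then take a union over integers $R$. Analyticity will be used only inside that ball.

Under this assumption, $\|a_i\|^2\le Cw_i$ and $c\le w_i\le C(1+\|\theta\|^2)$. Hence, with a deterministic constant $C$,

$$|t_k|\le Cb_k,\qquad\|\theta_{k+1}-\theta_k\|\le Cb_k,\qquad\mathbb E_k|t_k|\le Nb_k/W_k. \tag{5}$$

For use in Appendix B, we work until Section A.5 with a weaker form of (E1):

- **(E1′)** $W_k=O(k^{3/10})$.

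We write $X_k=\tilde O(Y_k)$ if $\|X_k\|\le Ck^{L\alpha}Y_k$ for all large $k$. Here $L$ is a *universal* constant, while $C$ may depend on the problem and the trajectory. Only finitely many values of $L$ occur. We fix $\alpha$ so that $L\alpha<1/100$ for all of them.

If $\xi_j$ are martingale differences with a deterministic bound $|\xi_j|\le Cj^\beta$, then Azuma's inequality and Borel–Cantelli give, almost surely,

$$\sum_{j=k}^{k+T-1}\xi_j=O\big(k^\beta\sqrt T\log k\big)\quad\text{uniformly in }1\le T\le k. \tag{6}$$

This holds on the whole probability space, so it can be used pathwise on any event.

### A.2. Approach to the set of minimizers

**Proposition A.1.** *Almost surely on (E1′) and (E2), for large $k$ the iterate $\theta_k$ has a unique nearest point $p_k\in\mathcal M$. The vector $n_k=\theta_k-p_k$ lies in the range of $J(p_k)^T$. With $s_k=\|n_k\|$,*

$$\|\theta_k\|=\tilde O(1),\qquad s_k=\tilde O(b_k),\qquad\|p_{k+1}-p_k\|\le C|t_k|s_k. \tag{7}$$

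*Proof.* Let $\Psi=\sum_i|f_i|$, $\rho_i=\sup\|\nabla^2f_i\|$ and $\rho=1+\sum_i\rho_i$. Define

$$u(\theta)^2=\min_p\big\{\|\theta-p\|^2+\Psi(p)/\rho\big\}.$$

Since $\Psi+\frac\rho2\|\cdot\|^2$ is convex, the objective is $1$-strongly convex. Its minimizer $p(\theta)$ is $2$-Lipschitz in $\theta$ and is characterized by

$$2\rho(\theta-p)=J(p)^T\xi\quad\text{for some }\xi\in\partial\|\cdot\|_1(f(p)). \tag{8}$$

The function $u$ is $1$-Lipschitz, being a minimum of $1$-Lipschitz functions. For *every* $k$, define $p_k=p(\theta_k)$, $n_k=\theta_k-p_k$, $u_k=u(\theta_k)$ and $D_k=\Psi(\theta_k)-\Psi(p_k)$. Comparison with $p=\theta_k$ gives $D_k\ge\rho\|n_k\|^2$.

*Step 1: a supermartingale.* Using $p_k$ as a competitor at $\theta_{k+1}$, and Taylor expanding $f_i(p_k)$ around $\theta_k$, gives

$$u_{k+1}^2\le u_k^2-2t_kf_i(\theta_k)+|t_k|\big(2|f_i(p_k)|+\rho_i\|n_k\|^2\big)+t_k^2\|a_i(\theta_k)\|^2 .$$

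We always have $w_i|t_k|\le b_k$ and $t_kf_i\geq0$. If the cap is inactive, then $|f_i|\le Cb_k$. Thus $w_it_kf_i\ge b_k(|f_i|-Cb_k)$ in all cases. Averaging over $i$ and using $D_k\ge\rho\|n_k\|^2$,

$$\mathbb E_ku_{k+1}^2\le u_k^2-\frac{b_k}{W_k}(D_k-Cb_k). \tag{9}$$

So $k^{-\alpha}u_k^2$ is a supermartingale up to summable deterministic errors $Ck^{-1-\alpha}$, and it converges almost surely [RS71]. By (5) and (9), the sum $\sum_kk^{-\alpha}|t_k|D_k$ has finite mean. Therefore, almost surely,

$$u_k^2=O(k^\alpha),\qquad\sum_{j\le k}|t_j|D_j=O(k^\alpha). \tag{10}$$

*Step 2: $u_k=\tilde O(D_k)$.* At $\theta=\theta_k$, put $\sigma^2=\lambda_{\min}(K)$ and $v=J^TK^{-1}f$, so that $\|v\|\le\Psi/\sigma$. For $\tau\in[0,1]$, the competitor $\theta-\tau v$ gives

$$\rho u^2\le(1-\tau)\Psi+2\rho\tau^2\Psi^2/\sigma^2 .$$

Taking $\tau=1$ gives $u\le\sqrt2\,\Psi/\sigma$. Taking $\tau=\min\{1,\sigma^2/(4\rho\Psi)\}$ and using $D\ge\Psi-\rho u^2$ gives

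$$D\ge\min\{\Psi/2,\ \sigma^2/(8\rho)\}.$$

If the first term is smaller, then $u\le2\sqrt2D/\sigma$. Otherwise use $u^2=O(k^\alpha)$. In both cases (E2) gives the claim.

*Step 3: if $W_k=\tilde O(k^\beta)$ with $0\le\beta\le3/10$, then $u_k=\tilde O(k^\beta b_k)$.* By concavity of the square root, (9) and Step 2, there is a universal $L$ such that, for large $k$ and $j\in[k/2,k]$,

$$u_j\ge k^{L\alpha}b_k\quad\Longrightarrow\quad\mathbb E_ju_{j+1}-u_j\le-\mu b_k,\qquad\mu=k^{-\beta-L\alpha}.$$

Suppose the premise holds at the $T\le k/2$ times preceding $k$. The increments of $u_j$ are at most $Cb_j$, so (6) gives

$$u_k\le u_{k-T}-\mu b_kT+Cb_k\sqrt T\log k.$$

For $T=\lfloor k/2\rfloor$, the right side is negative by (10). Hence the longest such run, possibly empty, is preceded by a time at which the premise fails. For that run, $u_{k-T}\le(k^{L\alpha}+C)b_k$. Maximizing the remaining terms over $T$ gives $u_k=\tilde O(b_k/\mu)$, as claimed.

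*Step 4: conclusion.* Step 3 with $\beta=3/10$ gives $\|n_k\|\le u_k\le k^{-1/6}$ for large $k$. The least singular value of $J(p_k)$ is then at least $\frac12k^{-\alpha/2}$. So the vector $\xi$ in (8) is $\tilde O(\|n_k\|)$, and eventually $\|\xi\|_\infty<1/2$. This forces $f(p_k)=0$. By its definition, $p_k$ is then the unique nearest point of $\mathcal M$, and $u_k=s_k$.

Once $2\rho|t_k|\le1/2$, condition (8) also shows that $p(\theta_k-t_ka_i(p_k))=p_k$. Therefore

$$\|p_{k+1}-p_k\|\le2|t_k|\,\|a_i(\theta_k)-a_i(p_k)\|\le2\rho|t_k|s_k.$$

Summing, and using Step 2 and (10), gives $\|p_k\|=\tilde O(1)$. Thus $W_k=\tilde O(1)$, and Step 3 with $\beta=0$ completes the proof. ∎

### A.3. One-step expansions

From now on, assume (E1′), (E2) and (E3). On any ball of radius $\tilde O(b_k)$ around $\theta_k$, we eventually have $\gamma\ge\frac12k^{-\alpha}$ and $\|a_i\|^2>\nu$. On such a ball, the functions $a_i$, $\pi_i$, $1/\pi_i$, $K^{-1}$ and the projector $\Pi=J^TK^{-1}J$ are $\tilde O(1)$, as are their Lipschitz constants.

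With $i=i_k$, define the deviation from an exact critical step by

$$\delta_k=t_k\|a_i(\theta_k)\|^2-2f_i(\theta_k).$$

**Lemma A.2.** *We have*

$$p_{k+1}-p_k=-t_k(I-\Pi(p_k))\nabla^2f_i(p_k)\,n_k+\tilde O(b_k^3), \tag{11}$$

$$s_{k+1}^2-s_k^2=t_k\delta_k+\tilde O(|t_k|b_k^2). \tag{12}$$

*Moreover, uniformly in $1\le T\le3\sqrt k$,*

$$\sum_{j=k}^{k+T-1}|\delta_j|=\tilde O(b_k\sqrt T). \tag{13}$$

*Proof.* Put $v=p_{k+1}-p_k$, which is $\tilde O(|t_k|b_k)$ by (7). Then

$$n_{k+1}+v=n_k-t_ka_i(\theta_k). \tag{14}$$

Take squared norms and use $\langle a_i(\theta_k),n_k\rangle=f_i(\theta_k)+O(s_k^2)$. This gives (12).

Since $f(p_k)=f(p_{k+1})=0$, we have $J(p_k)v=O(\|v\|^2)$, so $\Pi(p_k)v=\tilde O(b_k^4)$. Also,

$$(I-\Pi(p_k))n_{k+1}=(\Pi(p_{k+1})-\Pi(p_k))n_{k+1}=\tilde O(b_k^3).$$

Apply $I-\Pi(p_k)$ to (14) and expand $a_i(\theta_k)$ around $p_k$. This gives (11).

By (1), if $t_j\delta_j\ge0$ then $|\delta_j|\le\varepsilon_j$. If $t_j\delta_j<0$, then the cap is active and $|t_j|=b_j/w_{i_j}\ge b_k/\tilde O(1)$. Summing (12) over the window gives

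$$\sum_{j:\,t_j\delta_j<0}|t_j\delta_j|\le s_k^2+\tilde O(Tb_k\varepsilon_k+Tb_k^3).$$

Thus $\sum_j|\delta_j|=\tilde O(b_k+T\varepsilon_k)$. Finally, $T\varepsilon_k=b_kTk^{-1/4}\le2b_k\sqrt T$. ∎

### A.4. Isotropy and drift

Fix a large $k$. In this subsection, $a_i$, $\pi_i$, $\Pi$ and $\nabla^2f_i$ are evaluated at $p_k$. Set

$$e_i=a_i/\|a_i\|,\qquad Q_i=I-2e_ie_i^T,\qquad\mathcal A(Y)=\sum_i\pi_i(Y-Q_iYQ_i).$$

**Lemma A.3.** *For symmetric $Y=\Pi Y\Pi$, we have $\|Y-\frac{\operatorname{tr}Y}{N}\Pi\|=\tilde O(\|\mathcal A(Y)\|)$.*

*Proof.* Since $\mathcal A(\Pi)=0$, we may assume $\operatorname{tr}Y=0$. Write $Ye_i=\mu_ie_i+v_i$ with $v_i\perp e_i$, and put $\omega=\max_i\|v_i\|$. Then $Y-Q_iYQ_i=2(v_ie_i^T+e_iv_i^T)$, so

$$\langle Y,\mathcal A(Y)\rangle=4\sum_i\pi_i\|v_i\|^2\ge\omega^2/\tilde O(1).$$

Symmetry of $Y$ gives $|\mu_i-\mu_j|\,|\langle e_i,e_j\rangle|\le2\omega$. The graph with edges $|K_{ij}|\ge\gamma(p_k)$ is connected. Adding these bounds along paths gives $\mu_i-\mu_1=\tilde O(\omega)$ for every $i$.

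Hence $(Y-\mu_1\Pi)J^T=\tilde O(\omega)$. Multiplying by $K^{-1}J$ gives $Y-\mu_1\Pi=\tilde O(\omega)$. Since $Y$ is orthogonal to $\Pi$,

$$\|Y\|^2\le\|Y-\mu_1\Pi\|^2=\tilde O\big(\|Y\|\,\|\mathcal A(Y)\|\big).\qquad∎$$

**Proposition A.4.** *Let $1\le T\le3\sqrt k$, and let all sums over $j$ range over $[k,k+T)$. Put $h=\frac1N\sum_js_j^2$ and $Y_i=\sum_{j:\,i_j=i}n_jn_j^T$. Almost surely, uniformly in $T$,*

$$Y_i=\pi_ih\Pi+\tilde O(b_k^2\sqrt T), \tag{15}$$

$$p_{k+T}=p_k-h\nabla^{\mathcal M}\mathcal R(p_k)+\tilde O(b_k^2\sqrt T). \tag{16}$$

*Proof.* By (7), all $p_j$ and $\theta_j$ in the window lie within $\tilde O(b_k)$ of $p_k$. Thus, with $i=i_j$, we have $f_i(\theta_j)=\langle a_i,n_j\rangle+\tilde O(b_k^2)$. By (14),

$$t_j=\frac{2\langle e_i,n_j\rangle}{\|a_i\|}+\tilde O(|\delta_j|+b_k^2),\qquad n_{j+1}=Q_in_j+\tilde O(|\delta_j|+b_k^2). \tag{17}$$

Note that $Tb_k^3=O(b_k^2\sqrt T)$. Telescoping $n_jn_j^T-n_{j+1}n_{j+1}^T$ and using (13) gives

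$$\sum_i(Y_i-Q_iY_iQ_i)=\tilde O(b_k^2\sqrt T).$$

Let $Y=\sum_iY_i$. Apply (6) to the entries of the martingale differences

$$\big(\mathbf 1\{i_j=i\}-\pi_i(\theta_j)\big)\,n_jn_j^T\,\mathbf 1\{\|n_j\|\le j^{L\alpha}b_j\},$$

with $L$ chosen so that the last indicator is eventually $1$. Since $\pi_i(\theta_j)=\pi_i+\tilde O(b_k)$, we obtain $Y_i=\pi_iY+\tilde O(b_k^2\sqrt T)$. Hence $\mathcal A(Y)=\tilde O(b_k^2\sqrt T)$. Also $(I-\Pi)n_j=\tilde O(b_k^2)$, so $Y-\Pi Y\Pi=\tilde O(Tb_k^3)$. Lemma A.3 now gives (15).

Summing (11), and using (13) and (17), gives

$$p_{k+T}-p_k=-\sum_i\frac2{\|a_i\|}(I-\Pi)\nabla^2f_i\,Y_ie_i+\tilde O(b_k^2\sqrt T).$$

Substituting (15) and using (3) proves (16). ∎

Take $k=m^2$ and $T=2m+1$, and write $g_m=\nabla^{\mathcal M}\mathcal R(\bar p_m)$. We obtain the recursion in (4), with error $\tilde O(m^{-3/2})$ and $h_m=\tilde O(1/m)$. Taylor's theorem then gives

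$$\mathcal R(\bar p_{m+1})\le\mathcal R(\bar p_m)-h_m\|g_m\|^2+Cm^{-7/5}. \tag{18}$$

Since $\mathcal R(\bar p_m)\ge\log\nu$, these values converge to a limit $\mathcal R_\infty$, and $\sum_mh_m\|g_m\|^2<\infty$.

### A.5. Persistence of the oscillations

The lower bound on $h_m$ must not lose any power of $k$, because we need $\sum_mh_m=\infty$.

**Lemma A.5.** *Almost surely on (E1)–(E3), we have $h_m\ge c/m$ for large $m$. The constant $c>0$ depends only on $f,b,\nu$ and a bound on $\limsup_k\|\theta_k\|$.*

*Proof.* All constants $c,C$ in this proof have the stated dependence. Choose $c_1>0$ such that, for large $j$, the cap is inactive whenever $s_j\le2c_1b_j$. At such a step, (1) and (12) give

$$s_{j+1}^2-s_j^2=(1+o(1))\,\varepsilon_j|t_j|,\qquad c\big(|f_{i_j}(\theta_j)|+\varepsilon_j\big)\le|t_j|\le C(s_j+\varepsilon_j). \tag{19}$$

In particular, $0\le s_{j+1}-s_j\le C\varepsilon_j$.

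Suppose that $s_k\le c_1b_k$. Take $T=\lfloor c_2k^{1/4}\rfloor$, with $c_2$ small enough that (19) holds throughout $[k,k+T]$. Put $Z_l=\sum_{k\le j<k+l}s_j^2$. We claim that

$$Z_T\ge cTb_k^2. \tag{20}$$

We first prove a crude bound. Each step has conditional probability at least $c$ of sampling a largest residual. By (6), this happens at least $cT$ times in the first quarter of the window. At those times $|f_{i_j}|\ge s_j/\tilde O(1)$, so (19) gives $s_{j+1}-s_j\ge\varepsilon_k/\tilde O(1)$. Since $s_j$ is nondecreasing on the window, it follows that $Z_l\ge Tb_k^2/\tilde O(1)$ for $l\ge T/2$.

This bound dominates the error in (15). With $z_j=\langle e_{i_j},n_j\rangle$, we therefore have

$$\sum_{k\le j<k+l}z_j^2\ge\frac{Z_l}{2N}\qquad(T/2\le l\le T).$$

For these $j$, we have $|z_j|\le s_{k+l}$. We also have $|t_j|\ge c|z_j|$, because $f_{i_j}(\theta_j)=\|a_{i_j}\|z_j+o(\varepsilon_k)$. Summing (19) gives

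$$s_{k+l}^2\ge c\varepsilon_k\sum_{k\le j<k+l}|z_j|\ge c\varepsilon_kZ_l/s_{k+l}.$$

Thus $Z_{l+1}-Z_l\ge c(\varepsilon_kZ_l)^{2/3}$. Since $Z_l\ge\varepsilon_k^2$, this implies $Z_{l+1}^{1/3}\ge Z_l^{1/3}+c\varepsilon_k^{2/3}$. Hence $Z_T\ge c\varepsilon_k^2T^3$, which is (20).

Now traverse $[m^2,(m+1)^2)$. Advance by one step when $s_k>c_1b_k$, and by $T$ steps otherwise. On each completed block, the mean of $s_j^2$ is at least $c/m^2$. At most $O(\sqrt m)$ steps are left over, so $h_m\ge c/m$. ∎

### A.6. Conclusion of the proof

*Proof of Theorem 3.1.* Parts 1 and 2 have been proved. Since $\sum h_m=\infty$ and $\sum h_m\|g_m\|^2<\infty$, we have $\liminf\|g_m\|=0$. It remains to prove convergence.

We use the following result [BDL07, Theorem 3.1]. Let $\varphi$ be subanalytic, with closed domain on which it is continuous. Near each critical point $p$ there are $\vartheta<1$ and $c>0$ such that

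$$\operatorname{dist}(0,\partial\varphi)\ge c|\varphi-\varphi(p)|^\vartheta,$$

where $\partial$ is the limiting subdifferential. Near a noncritical point the inequality also holds, because the left side is bounded below.

Let $\varphi$ equal $\mathcal R$ on $\mathcal M\cap\{\min_i\|a_i\|^2\ge\nu\}$ and $+\infty$ elsewhere, for the original analytic $f$. At $\bar p_m$, the left side equals $\|g_m\|$. Cover the compact set of accumulation points of $\bar p_m$ by finitely many neighborhoods. This gives $\vartheta\in[1/2,1)$ with

$$\|g_m\|\ge c|\mathcal R(\bar p_m)-\mathcal R_\infty|^\vartheta\quad\text{for large }m.$$

Set $v_m=\mathcal R(\bar p_m)-\mathcal R_\infty+C_1m^{-2/5}$. For large $C_1$, (18) shows that $v_m$ eventually decreases strictly to $0$, with $h_m\|g_m\|^2\le v_m-v_{m+1}$.

If $v_m\ge2C_1m^{-2/5}$, then $\|g_m\|\ge cv_m^\vartheta$, and

$$h_m\|g_m\|\le C(v_m-v_{m+1})v_m^{-\vartheta}.$$

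Otherwise $m^{1/5}\le Cv_m^{-1/2}$, and

$$h_m\|g_m\|\le h_mm^{-1/5}+m^{1/5}h_m\|g_m\|^2\le m^{-11/10}+C(v_m-v_{m+1})v_m^{-1/2}.$$

Both bounds are summable, by comparison with $\int_0^1v^{-\vartheta}\,dv$. By (4), the sequence $\bar p_m$ has finite length. Finally, $\theta_k-\bar p_m=\tilde O(1/m)$ for $m^2\le k<(m+1)^2$, so $\theta_k$ converges. ∎

## Appendix B. Global dynamics of quadratic networks

Assume that the inputs are generic and the labels are nonzero. This holds almost surely in Theorem 3.2. For both sampling rules, take $\nu=\min_i|y_i|$. Write

$$P=UU^T+VV^T,\qquad\Gamma=\frac1N\sum_ix_ix_i^T,\qquad S=\langle\Gamma,P\rangle.$$

Direct differentiation gives

$$a_i=(x_ix_i^TU,\,-x_ix_i^TV),\qquad K_{ij}=\langle x_i,x_j\rangle\,x_i^TPx_j,\qquad\|a_i\|^2=x_i^TPx_i\ge2|F(x_i;\theta)|. \tag{21}$$

In particular, $S=\operatorname{tr}\nabla^2\mathcal L$ on $\mathcal M$. We call an interpolant *regular* if its kernel is invertible, and *singular* otherwise.

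### B.1. The trajectory conditions hold almost surely

**Proposition B.1.** *Suppose that $2c_0^2<\alpha$, that $b$ satisfies the bound in Theorem 3.2, and that $U_1,V_1$ are invertible. Then (E1)–(E3) hold almost surely, and $\|U_k^{-1}\|+\|V_k^{-1}\|=\tilde O(1)$.*

*Proof.* With $x=x_{i_k}$, the update is

$$U_{k+1}=(I-t_kxx^T)U_k,\qquad V_{k+1}=(I+t_kxx^T)V_k,\qquad|t_k|\le c_0k^{-1/2}.$$

Put $B_k=U_k^TV_k$. Then $B_{k+1}=U_k^T(I-t_k^2xx^T)V_k$. Consequently,

$$\det B_{k+1}=(1-t_k^2)\det B_k,\qquad\|B_{k+1}-B_k\|\le\tfrac12\|\theta_{k+1}-\theta_k\|^2=O(1/k).$$

So $|\det B_k|\ge ck^{-2c_0^2}$ and $\|B_k\|=O(\log k)$. It follows that

$$\sigma_{\min}(B_k)\ge ck^{-2c_0^2}(\log k)^{-(d-1)}. \tag{22}$$

For a unit vector $v$,

$$1=v^TVB^{-1}U^Tv\le\frac{\|U^Tv\|\,\|V^Tv\|}{\sigma_{\min}(B)},$$

and hence $P\succeq2\sigma_{\min}(B)I$.

For $\Lambda=\sum_i\lambda_ix_ix_i^T$, we have $\lambda^TK\lambda=\operatorname{tr}(\Lambda P\Lambda)\ge c\lambda_{\min}(P)\|\lambda\|^2$. In any partition of the samples into two nonempty parts, one part $I$ has at least $d$ elements and so spans $\mathbb R^d$. For $j\notin I$, (21) gives $\max_{i\in I}|K_{ij}|\ge c\|Px_j\|$. Thus $\gamma\ge c\lambda_{\min}(P)$, and (22) proves (E2).

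Next, $\langle a_i,\theta\rangle=2(f_i+y_i)$ and $t_kf_i\ge0$. Therefore $\|\theta_{k+1}\|^2\le\|\theta_k\|^2+C|t_k|$, and

$$\|\theta_{k+1}\|^4\le\|\theta_k\|^4+C|t_k|(1+\|\theta_k\|^2).$$

Both sampling rules have $W\asymp1+\|\theta\|^2$. By (5), the sum $\sum_kk^{-0.55}|t_k|(1+\|\theta_k\|^2)$ has finite mean. Hence $\|\theta_k\|^4=O(k^{0.55})$ almost surely, which proves (E1′).

Proposition A.1 now gives $f(\theta_k)\to0$, so (21) gives (E3). By (18), $\mathcal R(\bar p_m)$ is bounded above. On $\mathcal M$ we have $\|a_i\|^2\ge2\nu$ and $\sum_i\|a_i\|^2\ge c\|\theta\|^2$, so both versions of $\mathcal R$ have bounded sublevel sets there. This proves (E1). The last claim follows from (22) and the identities $U^{-T}=VB^{-1}$ and $V^{-1}=B^{-1}U^T$. ∎

Theorem 3.1 therefore applies almost surely, and $\theta_k\to\theta_\infty\in\mathcal M$.

### B.2. Regular limits

For $\theta\in\mathcal M$, define the positive definite matrix

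$$\Omega(\theta)=\sum_i\frac{\pi_i}{\|a_i\|^2}\,x_ix_i^T .$$

For Kaczmarz sampling, $\Omega=\Gamma/S$. By (3), $\nabla\mathcal R=2(\Omega U,\Omega V)$. At a regular interpolant, subtracting the normal component gives

$$g:=\nabla^{\mathcal M}\mathcal R=2(G_+U,\,G_-V),\qquad G_\pm=\Omega\mp\Lambda,\qquad\Lambda=\sum_i\lambda_ix_ix_i^T, \tag{23}$$

where $\lambda=\frac12K^{-1}J\nabla\mathcal R$.

**Proposition B.2.** *If $\theta_\infty$ is regular, then it minimizes $\theta\mapsto\langle\Omega(\theta_\infty),P(\theta)\rangle$ over $\mathcal M$.*

*Proof.* We first show that $G=G_+(\theta_\infty)$ is positive semidefinite. Suppose not. Let $Q$ project onto its negative eigenspace, on which $G\preceq-\mu I$ for some $\mu>0$. Write $\bar U_m$ for the first factor of $\bar p_m$. By (4),

$$\bar U_{m+1}=\big(I-2h_mG_+(\bar p_m)\big)\bar U_m+\zeta_m,\qquad\zeta_m=O(m^{-7/5}).$$

Regularity gives $G_+(\bar p_m)\to G$. Choose $m_0$ large enough that $\|G_+(\bar p_m)-G\|\le\mu/8$ and $2h_m\|G\|\le1$ for $m\ge m_0$.

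Choose $\xi$ so that $\bar U_{m_0}\xi$ is a unit vector in the range of $Q$. Propositions A.1 and B.1 give $\|\xi\|=O(m_0^{1/50})$. Put $v_m=\bar U_m\xi$ and $\phi_m=\|Qv_m\|-\|(I-Q)v_m\|$. While $\phi_m\ge0$, we have $\|v_m\|\le2\|Qv_m\|$, and so

$$\phi_{m+1}\ge\phi_m+2\mu h_m\|Qv_m\|-\tfrac12\mu h_m\|v_m\|-2\|\zeta_m\|\|\xi\|\ge(1+\mu h_m)\phi_m-2\|\zeta_m\|\|\xi\|.$$

For large $m_0$, the last terms sum to less than $1/2$. Since $\phi_{m_0}=1$, induction gives $\phi_m\ge1/2$ for all $m\geq m_0$. Then $\sum h_m=\infty$ forces $\phi_m\to\infty$, contradicting boundedness. Hence $G_+(\theta_\infty)\succeq0$, and likewise $G_-(\theta_\infty)\succeq0$.

Freeze $\Omega,\Lambda,G_\pm$ at $\theta_\infty$. Every interpolant satisfies

$$\langle\Omega,P\rangle=\langle G_+,UU^T\rangle+\langle G_-,VV^T\rangle+2\lambda^Ty\ge2\lambda^Ty.$$

Equality holds at $\theta_\infty$, where $g=0$. ∎

*Proof of Theorem 3.3.* By Sard's theorem, almost every $y$ is a regular value of $\theta\mapsto(F(x_i;\theta))_i$. For such $y$, every interpolant is regular. Since $\Omega(\theta_\infty)$ is a positive multiple of $\Gamma$, Proposition B.2 shows that $\theta_\infty$ minimizes $S$. ∎

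### B.3. Geometry of the random interpolation set

We now work in the setting of Theorem 3.2. Let

$$\mathcal N=\{E=E^T:\ x_i^TEx_i=0\text{ for all }i\},$$

so that $\theta\in\mathcal M$ exactly when $A(\theta)-A_\star\in\mathcal N$. For symmetric $X$, write $\tilde X=\Gamma^{1/2}X\Gamma^{1/2}$.

**Lemma B.3** (cf. [DDFH22]). *With probability at least $1-C_0e^{-c_0N}$, every $E\in\mathcal N$ satisfies*

$$\|\tilde A_\star+\tilde E\|_*\ge\|\tilde A_\star\|_*+\tfrac12\|\tilde E\|_*.$$

*Proof.* The space $\mathcal N$ is unchanged by rescaling the inputs, so we may generate it from standard Gaussian vectors $z_i$. We use the mixed-norm restricted isometry property of [CCG15, Section III]. If $N\ge Cdr'$, then with probability at least $1-Ce^{-cN}$, every symmetric $X$ of rank at most $r'$ satisfies

$$c\|X\|\le\frac1N\sum_{i\le N/2}\big|z_{2i-1}^TXz_{2i-1}-z_{2i}^TXz_{2i}\big|\le C\|X\|,$$

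with universal constants.

Split $E\in\mathcal N$ into blocks $E_0,E_1,\dots$ of at most $r'$ eigenvalues each, in order of decreasing magnitude. Then $\sum_{j\ge1}\|E_j\|\le\|E\|_*/\sqrt{r'}$. The displayed property gives $\|E_0\|\le C\sum_{j\ge1}\|E_j\|$. Thus $\|E\|\le C\|E\|_*/\sqrt{r'}$.

With probability at least $1-2e^{-cN}$, the matrix $\Gamma$ has condition number at most $2$ [Ver18, Theorem 4.6.1]. The same bound then holds for $\tilde E$, with constant $2C$.

Write $\tilde E=E'+E''$, where $E''$ is the compression of $\tilde E$ to $\ker\tilde A_\star$. Then $\operatorname{rank}E'\le2r$ and $\|E'\|\le\|\tilde E\|$. Hence

$$\|\tilde A_\star+\tilde E\|_*\ge\|\tilde A_\star\|_*+\|E''\|_*-\|E'\|_*\ge\|\tilde A_\star\|_*+\|\tilde E\|_*-2\sqrt{2r}\,\|\tilde E\|.$$

Take $r'$ to be a large multiple of $r$. ∎

Define $P_\star$ by $\tilde P_\star=|\tilde A_\star|$, and put $\Delta(\theta)=S(\theta)-\|\tilde A_\star\|_*$. Since $S(\theta)\ge\|\tilde A(\theta)\|_*$, Lemma B.3 gives

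$$\|A(\theta)-A_\star\|\le C\Delta(\theta)\quad\text{on }\mathcal M. \tag{24}$$

Factoring the positive and negative parts of $\tilde A_\star$ gives an interpolant with $P=P_\star$ and $\Delta=0$.

In both cases of Theorem 3.2, on bounded subsets of $\mathcal M$,

$$\mathcal R-\min_{\mathcal M}\mathcal R\ \asymp\ \Delta\ \asymp\ \langle\Omega,P-P_\star\rangle,\qquad\langle\Omega,P_\star\rangle=\|\Omega^{1/2}A_\star\Omega^{1/2}\|_*. \tag{25}$$

For Kaczmarz sampling, this follows from $\mathcal R=\log S$ and $\Omega=\Gamma/S$. For uniform sampling, $P_\star=A_\star\succeq0$ and $\|a_i\|^2=2y_i+2\|V^Tx_i\|^2$. Each of the first three quantities is then comparable to $\sum_i\|V^Tx_i\|^2$.

**Lemma B.4 (Transversality).** *Let $\Pi_0$ project onto $\ker A_\star$. Almost surely, there are no nonzero $E\in\mathcal N$ and nonzero $\Lambda=\sum_i\lambda_ix_ix_i^T$ satisfying either*

$$\text{(a)}\ \ \Lambda(A_\star+E)=0,\qquad\text{or}\qquad\text{(b)}\ \ \Lambda A_\star=0\ \text{ and }\ \Lambda E\Pi_0=0.$$

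*Proof.* By scale invariance, we may take the inputs to have a density on $\mathbb R^d$. Let $\mathcal Z$ be the manifold of symmetric matrices $E'$ with $\operatorname{rank}(A_\star+E')=\operatorname{rank}(A_\star+E)$ in case (a), and with $\operatorname{rank}(\Pi_0E'\Pi_0)=\operatorname{rank}(\Pi_0E\Pi_0)$ in case (b). Tangent vectors to a fixed-rank manifold at a symmetric matrix $X$ have the form $XZ+Z^TX$. So in both cases $\Lambda$ is normal to $\mathcal Z$ at $E$.

Let $I=\{i:Ex_i=0\}$. There are finitely many possible pairs $(\mathcal Z,I)$. Fix one, and condition on $(x_i)_{i\in I}$. The semialgebraic set

$$\{E'\in\mathcal Z:\ E'x_i=0\text{ for }i\in I\}$$

is a finite union of smooth manifolds $\mathcal S$. For each of them, consider the map

$$\big(E',(x_j)_{j\notin I}\big)\longmapsto(x_j^TE'x_j)_{j\notin I},\qquad E'\in\mathcal S,$$

on the open set where all $E'x_j\ne0$. It is a submersion, as one sees by varying the $x_j$. By parametric transversality, for almost every $(x_j)_{j\notin I}$, its derivative in $E'$ is onto at every zero. The exceptional set of inputs is semialgebraic, hence measurable, so Fubini's theorem removes the conditioning.

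Take the manifold $\mathcal S$ containing $E$. Both $\Lambda$ and the matrices $x_ix_i^T$ with $i\in I$ are normal to $\mathcal S$. Hence so is $\sum_{j\notin I}\lambda_jx_jx_j^T$, and surjectivity forces $\lambda_j=0$ for $j\notin I$. Thus $\Lambda E=0$, and so $\Lambda A_\star=0$ in both cases.

The inputs indexed by $I$ lie in the proper subspace $\ker E$. By genericity, they are linearly independent. Therefore $\lambda_ix_i^TA_\star=0$ for each $i\in I$. Since $y_i\ne0$, we get $\Lambda=0$, a contradiction. ∎

### B.4. Singular limits

**Lemma B.5.** *At every regular interpolant,*

$$\|g\|^2\ge2\lambda_{\min}(\Omega)\Big(\langle\Omega,P\rangle-\|\Omega^{1/2}A\,\Omega^{1/2}\|_*\Big).$$

*Consequently, on bounded sets of regular interpolants,*

$$\Delta\le C\big(\|g\|^2+\|A-A_\star\|\big). \tag{26}$$

*Proof.* Put $\hat U=\Omega^{1/2}U$, $\hat V=\Omega^{1/2}V$ and $\hat\Lambda=\Omega^{-1/2}\Lambda\Omega^{-1/2}$. Let $Q$ project onto the positive eigenspace of $\hat\Lambda$. By (23),

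$$\frac{\|g\|^2}{4\lambda_{\min}(\Omega)}\ge\|(I-\hat\Lambda)\hat U\|^2+\|(I+\hat\Lambda)\hat V\|^2\ge\|(I-Q)\hat U\|^2+\|Q\hat V\|^2 .$$

Twice the right side equals $\langle\Omega,P\rangle-\langle2Q-I,\Omega^{1/2}A\,\Omega^{1/2}\rangle$. Since $2Q-I$ has operator norm $1$, the first claim follows. The second follows from (25). ∎

**Proposition B.6 (Polyak–Łojasiewicz inequality).** *There is $c>0$ such that $\|g\|^2\ge c\Delta$ at every regular interpolant with $\Delta\le c$.*

*Proof.* Suppose not. Then there is a sequence of regular interpolants with $0<\Delta\to0$ and $\|g\|^2=o(\Delta)$. The sequence is bounded. Put $E=A-A_\star$. By (24) and (26),

$$\|E\|\asymp\Delta.$$

Multiply $U$ and $V$ on the left by $\Gamma^{1/2}$, and multiply $\Omega,\Lambda,G_\pm$ on both sides by $\Gamma^{-1/2}$. Transform $A_\star$, $P_\star$ and $E$ accordingly, and keep the same symbols. Norms change by bounded factors, and condition (b) of Lemma B.4 is invariant under this change. We now have

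$$S=\operatorname{tr}P,\qquad P_\star=|A_\star|,\qquad\|G_+U\|+\|G_-V\|=o(\sqrt\Delta).$$

Write $A_\star=A_+-A_-$ for the decomposition into positive and negative parts. Let $\Pi_+,\Pi_-,\Pi_0$ be the corresponding spectral projectors. Set

$$X_+=UU^T,\qquad X_-=VV^T,\qquad H_\pm=X_\pm-A_\pm,$$

so that $H_+-H_-=E$.

*Step 1: the size of $H_\pm$.* We have

$$\|(I-\Pi_+)U\|^2+\|(I-\Pi_-)V\|^2\le\operatorname{tr}P-\langle\Pi_+-\Pi_-,A\rangle=\Delta-\langle\Pi_+-\Pi_-,E\rangle=O(\Delta). \tag{27}$$

So the blocks of $H_+$ indexed by $\{0,-\}^2$, and the blocks of $H_-$ indexed by $\{0,+\}^2$, are $O(\Delta)$. Since $H_+-H_-=O(\Delta)$, every block of both matrices is $O(\Delta)$, except possibly the $(+,-)$ block and its transpose. In particular,

$$P\Pi_0=O(\Delta). \tag{28}$$

The remaining block $Z=\Pi_+H_+\Pi_-$ is $O(\sqrt\Delta)$ by (27). It is present only for indefinite teachers. In that case we use Kaczmarz sampling, so $\Omega=I/S$. The identity

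$$2U^T\Omega V=(G_+U)^TV+U^TG_-V$$

then gives $X_+X_-=o(\sqrt\Delta)$. On the other hand,

$$\Pi_+X_+X_-\Pi_-=A_+Z+ZA_-+O(\Delta).$$

The map $Z\mapsto A_+Z+ZA_-$ is positive definite on $(+,-)$ blocks. Hence $H_\pm=o(\sqrt\Delta)$ in all cases.

*Step 2: the multipliers diverge.* With $\dagger$ denoting the pseudoinverse,

$$H_\pm=(I-\Pi_\pm)X_\pm+X_\pm A_\pm^\dagger H_\pm-H_\pm A_\pm^\dagger H_\pm .$$

Pair this identity with $G_\pm$. By (27) and Step 1, the first two terms contribute $o(\Delta)$, and the last contributes $\|G_\pm\|\,o(\Delta)$. Since $\langle\Lambda,E\rangle=0$, (25) gives

$$c\Delta\le\langle\Omega,P-P_\star\rangle=\langle G_+,H_+\rangle+\langle G_-,H_-\rangle\le(1+\|\Lambda\|)\,o(\Delta).$$

Thus $\|\Lambda\|\to\infty$.

*Step 3: contradiction.* The definition of $G_\pm$ gives

$$\Lambda A=\Omega P-G_+X_+-G_-X_- .$$

Hence $\Lambda A=O(1)$. By (27) and (28), also $\Lambda E\Pi_0=\Lambda A\Pi_0=O(\Delta)$. Pass to a subsequence along which $\Lambda/\|\Lambda\|$ and $E/\|E\|$ converge. Since $A\to A_\star$ and $\|E\|\asymp\Delta$, the nonzero limits satisfy condition (b). This contradicts Lemma B.4. ∎

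### B.5. Conclusion of the proof

*Proof of Theorem 3.2.* Fix generic inputs with nonzero labels for which Lemmas B.3 and B.4 hold. By Proposition B.1 and Theorem 3.1, almost surely $\theta_k\to\theta_\infty\in\mathcal M$.

If $\theta_\infty$ is regular, Proposition B.2 gives $\langle\Omega,P-P_\star\rangle\le0$ at $\theta_\infty$. By (25), $\Delta(\theta_\infty)=0$.

If $\theta_\infty$ is singular, there is a nonzero $\Lambda=\sum_i\lambda_ix_ix_i^T$ with $\Lambda U_\infty=\Lambda V_\infty=0$. Then $\Lambda A(\theta_\infty)=0$, and Lemma B.4(a) forces $A(\theta_\infty)=A_\star$. Apply (26) along a subsequence on which $g_m\to0$. Again $\Delta(\theta_\infty)=0$.

By (24) and (25), $\theta_\infty$ is a global minimizer of $\mathcal R$ on $\mathcal M$ and computes the teacher.

For the rate, put $v_m=\mathcal R(\bar p_m)-\min_{\mathcal M}\mathcal R\ge0$. Combining (18), (25), Lemma A.5 and Proposition B.6 gives, for large $m$,

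$$v_{m+1}\le(1-c/m)\,v_m+Cm^{-7/5}.$$

The constant $c$ depends only on the data and on $b$, because $\theta_\infty$ lies in the fixed compact set $\{\theta\in\mathcal M:\Delta=0\}$. By induction, $v_m=O(m^{-2a})$ for any $a>0$ with $2a<\min\{c,2/5\}$. By (24) and (25), $\|A(\bar p_m)-A_\star\|=O(m^{-2a})$. Since $\theta_k-\bar p_m=\tilde O(1/m)$ for $m^2\le k<(m+1)^2$, we conclude that $\|A(\theta_k)-A_\star\|=O(k^{-a})$. ∎
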